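# Controllability and small divisors for linear systems on solvable Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time linear system with compact control range whose reachable and controllable sets from the identity, $\mathcal R$ and $\mathcal C$, are open. On a simply connected nilpotent Lie group, its controllability is decided by the absolute values of the eigenvalues of $df_0$, where $f_0$ is the automorphism of the system. We ask whether the arguments of the eigenvalues can matter on a solvable group, and we show that their arithmetic can be decisive.

On a six-dimensional solvable group we construct polynomial systems with compact convex control range for which $\mathcal R$ and $\mathcal C$ are open and $df_0$ has eigenvalues $1$, $\frac9{16}$ and $\frac34\mathrm e^{\pm i\pi\alpha}$. Such a system is controllable if and only if a cohomological equation on the circle has no Lipschitz solution. For each $\tau>1$ that is not an even integer, there is a control range for which this happens exactly when $\alpha$ is rational or $\sum q_{n+1}/q_n^\tau=\infty$, where $q_n$ are the continued fraction denominators of $\alpha$. For suitable $\alpha$ the system is controllable, but its steering time grows faster than any function given in advance. We finish with continuous-time control-affine systems on a ten-dimensional solvable group. Their controllable frequencies in $[1,2]$ contain an open dense set and have arbitrarily small measure.

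## 1 Introduction

The classical discrete-time linear system on $\mathbb R^n$ is
$$\Sigma_d:\ x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U,$$
with $A$ invertible. When $U$ is a compact convex neighborhood of the origin, $\Sigma_d$ is controllable precisely when the Kalman rank condition holds and the spectrum of $A$ lies on the unit circle (see Colonius, Cossich and Santana [5]).

In [6] the same authors replaced $\mathbb R^n$ by a connected Lie group $G$ and $A$ by an automorphism $f_0$, obtaining
$$\Sigma:\ g_{k+1}=f_{u_k}(e)\,f_0(g_k),\qquad u_k\in U.$$
Ayala, Cavalheiro, Cossich and Santana [2] studied $\Sigma$ on solvable groups, with $df_0$ a product of exponentials of derivations. They showed that $\Sigma$ is controllable if $\mathcal R$ and $\mathcal C$ are open and the spectrum of $df_0$ lies on the unit circle. On simply connected nilpotent groups these conditions are also necessary [2, Theorems 23 and 33]. The continuous-time counterparts are due to Da Silva [7], and the sufficient conditions have been extended to groups with finite semisimple center (see [4, 8]). For unrestricted controls in continuous time, Ayala and Da Silva [3] characterized controllability on three-dimensional nonnilpotent solvable groups.

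Once openness is granted, the criteria of [2] see only the absolute values of the eigenvalues. The arguments do enter the proof, which distinguishes rational from irrational multiples of $2\pi$ [2, Lemma 19 and Remark 20], but they leave no trace in the statements. This suggests a question: *on a solvable group, with $\mathcal R$ and $\mathcal C$ open, can controllability depend on the arithmetic nature of these arguments?*

Our purpose is to show that it can, and to determine the dependence exactly in a family of systems. We fix a six-dimensional solvable group, a compact convex control range and a polynomial map $u\mapsto f_u(e)$, and vary only a rotation angle $\pi\alpha$ in $f_0$. For every $\alpha$, the set $\mathcal R$ is open and $\mathcal C=G$. Given $\tau>1$, not an even integer, the control range can be chosen so that
$$\Sigma\text{ is controllable}\iff \alpha\in\mathbb Q\ \text{ or }\ \sum_{n\ge0}\frac{q_{n+1}}{q_n^{\tau}}=\infty .$$
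The controllable parameters then form a residual set of Hausdorff dimension $2/(1+\tau)$. Consequently, the nilpotent criterion has no extension to all solvable groups in which the spectral condition is replaced by a list of analytic equations and inequalities in $df_0$. This holds even if the list is countable and depends on the group and on the controls. In the same family, controllability implies no bound on the growth of the steering time. The systems are borderline ones, in the sense of Remark 10.

The closest earlier phenomenon we know concerns stability. Morris [13] found switched linear systems, depending on a rotation angle, that are marginally stable at one dense set of rational angles and marginally unstable at another. He deduced that generic members grow arbitrarily slowly along a subsequence of times. Our steering-time construction follows his idea of approximating by parameters with bounded behavior. Small divisors are also familiar in the control of partial differential equations (see e.g. [1]). Here the state space is finite-dimensional, and the infinitely many Fourier modes come from the support function of the control range. The invariant sets we use are modeled on the subactions of ergodic optimization [10].

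Section 2 collects facts on linear systems, introduces the groups and treats the cohomological equation. Section 3 proves the criterion and the result on steering times. Section 4 deals with continuous time.

## 2 Preliminaries

### 2.1 Linear control systems on Lie groups

A discrete-time linear system on a connected Lie group $G$ is a family of maps $f_u(g)=f_u(e)f_0(g)$, $u\in U$, where $0\in U$ and $f_0$ is an automorphism. Until Subsection 3.2, $U$ may be any set with a distinguished element $0$.

We write $\varphi(k,g,u)$ for the solutions, $\mathcal R_k$ for the set of points reachable from $e$ in $k$ steps, and $\mathcal C_k$ for the set of points that can be steered to $e$ in $k$ steps. These sets increase with $k$, and their unions are $\mathcal R$ and $\mathcal C$. The system is controllable if and only if $\mathcal R=\mathcal C=G$. Induction gives (see [2, Propositions 11 and 12])
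$$\varphi(k,g,u)=\varphi(k,e,u)f_0^k(g),\qquad \mathcal R_{k+l}=\mathcal R_k\,f_0^k(\mathcal R_l).\tag{1}$$
In particular $f_0(\mathcal R)\subset\mathcal R$. Define
$$\Lambda=\{g\in G:\ f_0^k(g)\in\overline{\mathcal R}\ \text{ for all }k\in\mathbb Z\}.$$
The first item below is a version for closures of [2, Lemma 15], which goes back to [7].

**Lemma 1.**

1) *$\overline{\mathcal R}\,\Lambda\subset\overline{\mathcal R}$, and $\Lambda$ is a semigroup.*
2) *If $g_j\in\overline{\mathcal R}$, $m_j\to+\infty$ and $f_0^{m_j}(g_j)\to g$, then $g\in\Lambda$.*

**Proof.** 1) For $g\in\Lambda$, formula (1) gives $\mathcal R_kg\subset\mathcal R_kf_0^k(\overline{\mathcal R})\subset\overline{\mathcal R}$. Take the union over $k$ and then the closure. Since $\Lambda$ is invariant under $f_0^{\pm1}$, for $g,g'\in\Lambda$ we get $f_0^k(gg')\in\overline{\mathcal R}\Lambda\subset\overline{\mathcal R}$.

2) For fixed $k$ we have $f_0^k(g)=\lim f_0^{m_j+k}(g_j)$, and $m_j+k\ge0$ for large $j$. $\square$

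### 2.2 The groups $G_d$ and their decompositions

Endow $\mathbb C^d$ with the real inner product $\langle c,w\rangle=\operatorname{Re}\sum\bar c_jw_j$. Let $G_d$ be the group of transformations of $\mathbb C^d\times\mathbb R$ of the form
$$(a,b,c,\gamma)\cdot(w,z)=(aw+b,\ a^2z+\langle c,w\rangle+\gamma),$$
with $a>0$, $b,c\in\mathbb C^d$ and $\gamma\in\mathbb R$. Its product is
$$(a,b,c,\gamma)(a',b',c',\gamma')=(aa',\ b+ab',\ a'c+a^2c',\ \gamma+a^2\gamma'+\langle c,b'\rangle).\tag{2}$$
The elements with $a=1$ form a normal Heisenberg subgroup, on which conjugation by $(a,0,0,0)$ is the dilation $(b,c,\gamma)\mapsto(ab,ac,a^2\gamma)$. Thus $G_d$ is a simply connected solvable Lie group of dimension $4d+2$.

Given $\lambda\in(0,1)$ and a unitary map $Q$ of $\mathbb C^d$, put
$$T(w,z)=\big(\lambda Qw,\ \lambda^2(z+|w|^2)\big).$$
Conjugation by $T$ preserves $G_d$ and defines the automorphism
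$$f_0(a,b,c,\gamma)=\big(a,\ \lambda Qb,\ \lambda Q(c+2ab),\ \lambda^2(\gamma+|b|^2)\big).\tag{3}$$
The eigenvalues of $df_0$ are $1$, $\lambda^2$ and those of the real linear map $\lambda Q$. The unstable subgroup is trivial. The center subgroup $G^0=\{(a,0,0,0)\}$ is fixed pointwise by $f_0$. The stable subgroup is $G^-=\{a=1\}$, on which
$$f_0^m(1,b,c,\gamma)=\big(1,\ \lambda^mQ^mb,\ \lambda^mQ^m(c+2mb),\ \lambda^{2m}(\gamma+m|b|^2)\big).\tag{4}$$

Let $\operatorname{pr}(g)=g\cdot(0,0)=(b,\gamma)$. The fibers of $\operatorname{pr}$ are the left cosets of $L=\{(a,0,c,0)\}$. Since $T$ fixes $(0,0)$, a linear system with automorphism (3) satisfies
$$\operatorname{pr}\circ f_u=F_u\circ\operatorname{pr},\qquad F_u=f_u(e)\circ T .$$
Hence $\mathcal O=\operatorname{pr}(\mathcal R)$ is the set reachable from $(0,0)$ by the maps $F_u$.

### 2.3 The cohomological equation

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. For irrational $\alpha=[a_0;a_1,a_2,\dots]$, set $q_{-1}=0$, $q_0=1$ and $q_{n+1}=a_{n+1}q_n+q_{n-1}$. We use the standard estimates [11]
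$$q_n\ge2^{(n-1)/2},\qquad \|q_n\alpha\|<\frac1{q_{n+1}},\qquad \|q\alpha\|>\frac1{2q_n}\ \text{ for }0<|q|<q_n.\tag{5}$$
For $\tau>1$ put
$$S_\tau(\alpha)=\sum_{n\ge0}\frac{q_{n+1}}{q_n^\tau}\in[1,\infty].$$

**Lemma 2.** *The set of irrationals with $S_\tau(\alpha)=\infty$ has Hausdorff dimension $2/(1+\tau)$ and contains no algebraic number.*

**Proof.** For $\sigma>1$, let $E_\sigma$ be the set of irrationals with $\|q\alpha\|<q^{-\sigma}$ for infinitely many $q\ge1$. It has dimension $2/(1+\sigma)$ by the Jarník–Besicovitch theorem [9], and contains no algebraic number by Roth's theorem [15].

If $q_n\le q<q_{n+1}$ and $\|q\alpha\|<q^{-\tau}$, then $q_{n+1}/q_n^\tau>1/2$ by (5). So $S_\tau=\infty$ on $E_\tau$. Conversely, let $S_\tau(\alpha)=\infty$ and $1<\sigma<\tau$. Since $\sum q_n^{\sigma-\tau}<\infty$, we have $q_{n+1}>q_n^\sigma$ infinitely often, so $\alpha\in E_\sigma$. Letting $\sigma\to\tau$ gives the dimension. $\square$

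For a continuous $1$-periodic real function $\xi$ of mean zero, consider the equation
$$p(x)-p(x-\alpha)=\xi(x)\tag{6}$$
for a $1$-periodic real function $p$. The next lemma uses classical tools. Series like the one in item 1 were studied by Kruse [12] and Rivoal [14], and item 2 adapts the Riesz product proof of Sidon's theorem [17].

**Lemma 3.** *Let $\tau>1$ and suppose that $|\hat\xi(q)|\le C|q|^{-1-\tau}$ for all $q\ne0$.*

1) *If $\alpha$ is irrational and $S_\tau(\alpha)<\infty$, then (6) has a $C^1$ solution with $\max|p|+\max|p'|\le C_0S_\tau(\alpha)$, where $C_0$ depends only on $C$ and $\tau$.*
2) *Suppose also that $|\hat\xi(q)|\ge C^{-1}|q|^{-1-\tau}$ for all $q\neq0$. If (6) has a Lipschitz solution, then $\alpha$ is irrational and $S_\tau(\alpha)<\infty$.*

**Proof.** In terms of Fourier coefficients, (6) reads
$$(1-\mathrm e^{-2\pi iq\alpha})\,\hat p(q)=\hat\xi(q),\qquad\text{where}\quad 4\|q\alpha\|\le|1-\mathrm e^{-2\pi iq\alpha}|\le2\pi\|q\alpha\|.\tag{7}$$

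1) Split the integers of $[q_n,q_{n+1})$ into the blocks $I_j$ cut out by $[jq_n,(j+1)q_n)$, $j\ge1$. By (5), the points $q\alpha$ with $q\in I_j$ are $1/(2q_n)$-separated modulo $1$, and lie at distance greater than $1/(2q_{n+1})$ from $0$. Counting on each side of $0$,
$$\sum_{q\in I_j}\frac1{\|q\alpha\|}\le2\Big(2q_{n+1}+\sum_{l=1}^{q_n}\frac{2q_n}{l}\Big)\le4q_{n+1}+4q_n(1+\log q_n).$$
Multiplying by $(jq_n)^{-\tau}$ and summing over $j$ and $n$, we obtain
$$\sum_{q\ge1}\frac1{q^\tau\|q\alpha\|}\le4\zeta(\tau)\Big(S_\tau(\alpha)+\sum_{n\ge0}q_n^{1-\tau}(1+\log q_n)\Big).$$
By (5), the last series is bounded in terms of $\tau$ alone. Define $\hat p(0)=0$, and define $\hat p(q)$ by (7) for $q\ne0$. Then $\sum|q\,\hat p(q)|$ is at most a constant times $S_\tau(\alpha)$, which proves the claim.

2) Since $\hat\xi(q)\ne0$ for all $q\ne0$, (7) forces $\alpha$ to be irrational. The function $y=p'$ is essentially bounded and has mean zero. For $q\neq0$, $|\hat y(q)|$ lies between two positive multiples of $|q|^{-\tau}/\|q\alpha\|$. In particular, $q_{n+1}/q_n^\tau$ is at most a constant times $|\hat y(q_n)|$.

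Fix $M\ge4$ with $M^{\tau-1}\ge4$. The indices with $q_{n+1}<Mq_n$ contribute a finite amount to $S_\tau(\alpha)$. Let $\nu_1<\nu_2<\cdots$ be the denominators $q_n$ at the remaining indices, so that $\nu_{j+1}\ge M\nu_j$. It suffices to bound the partial sums of $\sum|\hat y(\nu_j)|$.

Put $\omega_j=\arg\hat y(\nu_j)$, $\Pi_0=1$, and
$$\Pi_J(x)=\prod_{j\le J}\big(1+\cos(2\pi\nu_jx+\omega_j)\big)=1+\sum_{j\le J}\Pi_{j-1}(x)\cos(2\pi\nu_jx+\omega_j).$$
The frequencies $r$ of $\Pi_{j-1}$ satisfy $|r|\le\nu_j/3$. Hence every $\Pi_J$ has mean $1$, and it is clearly nonnegative. Moreover $\sum_r|\hat\Pi_{j-1}(r)|\le2^{j-1}$.

For $0<|r|\le\nu_j/3$, (5) gives
$$\|(\nu_j-r)\alpha\|\ge\frac1{2\nu_j}-\frac1{M\nu_j}\ge\frac1{4\nu_j}.$$
Thus $|\hat y(\nu_j-r)|\le C'\nu_j^{1-\tau}\le C'4^{1-j}$, with $C'$ independent of $j$ and $r$. Therefore
$$\|y\|_\infty\ge\int_0^1y\,\Pi_J=\sum_{j\le J}\operatorname{Re}\sum_r\mathrm e^{-i\omega_j}\,\hat\Pi_{j-1}(r)\,\hat y(\nu_j-r)\ge\sum_{j\le J}|\hat y(\nu_j)|-2C'.\qquad\square$$

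## 3 Controllability in discrete time

### 3.1 General results

Consider a linear system on $G=G_d$ with automorphism (3), and assume:

- **(C1)** $\mathcal R_1$ is a neighborhood of $e$.
- **(C2)** There is $\rho>0$ such that $(\lambda^{-1},0,c,1)\in\mathcal R_1$ whenever $|c|\le\rho$.
- **(C3)** Every $w\in\mathbb C^d$ is the first coordinate of some point of $\mathcal O$.

We reduce controllability to a property of the function
$$\beta(w)=\inf\{z:\ (w,z)\in\mathcal O\}\in[-\infty,\infty).$$

**Proposition 4.** *Under (C1)–(C3), $\mathcal R$ is open and $\mathcal C=G$. The system fails to be controllable if and only if $\beta$ is bounded below on every bounded subset of $\mathbb C^d$.*

**Proof.** Openness follows from (C1) and $\mathcal R_{k+1}=\mathcal R_kf_0^k(\mathcal R_1)$. Since $f_0$ fixes $G^0$ pointwise, $(\mathcal R_1\cap G^0)^k\subset\mathcal R_k$. So $G^0\subset\mathcal R$ and $G^0\subset\Lambda$.

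Let $g\in G$ have first coordinate $a$. By (1), a control that steers $e$ to $(a^{-1},0,0,0)$ steers $g$ into $G^-$. By (4), the zero control then brings the state into $\mathcal C_1=f_0^{-1}(\mathcal R_1^{-1})$, which is a neighborhood of $e$. Hence $\mathcal C=G$.

If the system is controllable, then $\beta\equiv-\infty$. Conversely, suppose that $\beta$ is not bounded below on some bounded set. We prove $\mathcal R=G$ in three steps.

*Step 1: $L\subset\Lambda$.* By (2) and (3),
$$(\lambda^{-1},0,c',1)\,f_0(\lambda^{-k},0,\lambda^{1-k}c,k)=\big(\lambda^{-k-1},\,0,\,\lambda^{-k}(c'+Qc),\,k+1\big).$$
Induction and (C2) give
$$(\lambda^{-k},0,\lambda^{1-k}c,k)\in\mathcal R_k\qquad\text{for }|c|\le k\rho.\tag{8}$$
Multiplying on the right by $(\lambda^k,0,0,0)\in\Lambda$, we get $(1,0,c,k)\in\overline{\mathcal R}$ for $|c|\le\lambda\rho k$.

Now fix $c\ne0$ and let $k_m=\lceil\lambda^{-m-1}|c|/\rho\rceil$. Then $g_m=(1,0,(\lambda Q)^{-m}c,k_m)$ lies in $\overline{\mathcal R}$, and
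$$f_0^m(g_m)=(1,0,c,\lambda^{2m}k_m)\longrightarrow(1,0,c,0).$$
By Lemma 1, $(1,0,c,0)\in\Lambda$, and hence $L\subset\Lambda$. It follows that $\operatorname{pr}^{-1}(\mathcal O)=\mathcal RL\subset\overline{\mathcal R}$.

*Step 2: $(1,0,0,\gamma)\in\Lambda$ for all $\gamma$.* Suppose $(w_j,z_j)\in\mathcal O$, with $w_j$ bounded and $z_j\to\pm\infty$. By Step 1, $(1,w_j,0,z_j)\in\overline{\mathcal R}$. Choose integers $m_j\to\infty$ with $\lambda^2\le\lambda^{2m_j}|z_j|\le1$. By (4), a subsequence of $f_0^{m_j}(1,w_j,0,z_j)$ converges to some $(1,0,0,\gamma)$ with $\pm\gamma>0$. This point belongs to $\Lambda$, and so do its conjugates by $G^0$, which fill the half-line $\pm\gamma>0$.

A sequence with the minus sign exists by hypothesis. For the plus sign, use the points $(0,k)\in\mathcal O$ given by (8).

*Step 3.* By Steps 1 and 2, $\Lambda$ contains the subgroup $\{b=0\}$. Its left cosets are the level sets of $b$, and $\mathcal R$ meets each of them by (C3). So $\overline{\mathcal R}=G$. Finally, $\mathcal R$ contains $\mathcal R_1f_0(\mathcal R)$. This is the product of a neighborhood of $e$ with a dense set, so it equals $G$. $\square$

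### 3.2 Controllability on the six-dimensional group

Take $d=1$, $\lambda=\frac34$ and $Q=\mathrm e^{i\theta}$. The eigenvalues of $df_0$ are then $1$, $\frac9{16}$ and $\frac34\mathrm e^{\pm i\theta}$. Let $\mathbb D$ be the closed unit disc and $\mathbb S$ the unit circle.

**Definition 5.** Let $K\subset\mathbb C$ be a compact convex neighborhood of $0$ whose support function $h(w)=\max_{c\in K}\langle c,w\rangle$ has mean value $2$ on $\mathbb S$. The system $\Sigma(K,\theta)$ on $G_1$ has automorphism (3) and control range
$$U=[-\tfrac12,\tfrac14]\times\mathbb D\times K\times[-1,1]\subset\mathbb R^6 .$$
For $u=(r,v,c,y)\in U$ we write $s=r+\frac12\in[0,\frac34]$ and set
$$f_u(e)=\Big(\tfrac43(1-s^2),\ \ sv,\ \ -\tfrac43c,\ \ 1+|v|^2+(y-4)s^2\Big).$$

The right-hand side equals $e$ at $u=0$. Neither $U$ nor $f_u(e)$ depends on $\theta$, and $f_u(g)$ is polynomial in the coordinates of $u$ and $g$. The normalization of $h$ can always be achieved by rescaling $K$. With $a=1-s^2$, the projected system is
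$$F_u(w,z)=\Big(aQw+sv,\ \ a^2(z+|w|^2)-\langle c,Qw\rangle+1+|v|^2+(y-4)s^2\Big).\tag{9}$$

**Lemma 6.** *$\Sigma(K,\theta)$ satisfies (C1)–(C3).*

**Proof.** The differential of $u\mapsto f_u(e)$ at $0$ is triangular and invertible, which gives (C1). The controls with $s=0$ and $v=0$ give (C2). For fixed $s>0$, the values of $w$ reachable in $k$ steps fill the disc of radius $s\sum_{j<k}(1-s^2)^j$. This radius tends to $1/s$, and $s$ can be arbitrarily small, which gives (C3). $\square$

With $s=0$, $v=0$ and the best choice of $c$, a point $w\in\mathbb S$ is rotated while $z$ changes by $2-h(Qw)$, a function of mean zero. This leads to the equation
$$p(Qw)-p(w)=h(Qw)-2,\qquad w\in\mathbb S.\tag{10}$$

**Proposition 7.** *Suppose that (10) has a Lipschitz solution $p$, and let $H\ge\max|p|+\operatorname{Lip}(p)$, with distances measured by arc length. Then $(0,z)\notin\mathcal O$ for all $z<-23(1+H)^2$.*

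**Proof.** Put $P(w)=|w|\,p(w/|w|)$ and $P(0)=0$. In the polar frame the gradient of $P$ is $(p,p')$, so $P$ is $H$-Lipschitz on $\mathbb C$. By (10), every $c\in K$ satisfies
$$\langle c,Qw\rangle\le h(Qw)=2|w|+P(Qw)-P(w).$$

Let $(w',z')=F_u(w,z)$, $W=z+P(w)$ and $W'=z'+P(w')$. Since $P(w')\ge aP(Qw)-Hs|v|$, formula (9) yields
$$W'\ge a^2W+(1-a^2)P(w)-(1-a)P(Qw)+a^2|w|^2-2|w|+1+|v|^2-Hs|v|-5s^2 .$$
We have $1-a=s^2$, $1-a^2\le2s^2$, $|P(w)|\le H|w|$ and $|v|^2-Hs|v|\ge-H^2s^2/4$. Hence
$$W'\ge a^2W+\big[a^2|w|^2-(2+3Hs^2)|w|+1\big]-\big(5+\tfrac14H^2\big)s^2 .$$
The bracket is at least $1-\big((1+\frac32Hs^2)/a\big)^2$. As $a\ge\frac7{16}$,
$$\frac{1+\frac32Hs^2}{a}=1+\frac{(1+\frac32H)s^2}{a}\le1+4(1+H)s^2 .$$
Using $s^2\le\frac9{16}$, the bracket is therefore at least $-17(1+H)^2s^2$.

Let $D=23(1+H)^2$. We obtain $W'\ge a^2W-Ds^2$, and since $s^2\le1-a^2$,
$$W'+D\ge a^2(W+D).$$
At the origin $W=0$, so $W\ge-D$ throughout $\mathcal O$. $\square$

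**Proposition 8.** *If $\Sigma(K,\theta)$ is not controllable, then (10) has a Lipschitz solution.*

**Proof.** By Proposition 4, there is $m\ge0$ with $\beta+1\ge-m$ on $\mathbb S$. Since $\mathcal O$ is open, $\beta$ is upper semicontinuous. It is therefore a bounded Borel function on $\mathbb S$.

Let $w,w'\in\mathbb S$ with $\delta=|w'-Qw|\le\frac14$. Choose $c\in K$ with $\langle c,Qw\rangle=h(Qw)$, and take
$$s=\sqrt\delta,\qquad v=\frac{w'-(1-\delta)Qw}{s},\qquad y=0,$$
with $v=0$ if $\delta=0$. Then $|v|\le2s\le1$, so the control is admissible and $|v|^2-4s^2\le0$. By (9), it sends the fiber over $w$ to the fiber over $w'$, and
$$\beta(w')\le(1-\delta)^2(\beta(w)+1)-h(Qw)+1\le\beta(w)+2-h(Qw)+2m\,|w'-Qw|.\tag{11}$$

Taking $w'=Qw$ shows that $\beta(w)-\beta(Qw)+2-h(Qw)\ge0$. This function has mean zero, so it vanishes on a set $Y\subset\mathbb S$ of full measure. For $w\in Y$, (11) becomes
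$$\beta(w')\le\beta(Qw)+2m\,|w'-Qw| .$$
Consequently $|\beta(w')-\beta(w'')|\le2m|w'-w''|$ for all $w',w''\in QY$ at distance at most $\frac14$. Being bounded, $\beta$ is Lipschitz on the dense set $QY$.

Let $p$ be the Lipschitz extension of $-\beta|_{QY}$ to $\mathbb S$. It satisfies (10) on $Y\cap QY$, and hence everywhere by continuity. $\square$

Lemma 6 and Propositions 4, 7 and 8 together prove the following criterion.

**Theorem 9.** *For every $K$ as in Definition 5 and every $\theta$, the sets $\mathcal R$ and $\mathcal C$ of $\Sigma(K,\theta)$ are open. The system is controllable if and only if equation (10) has no Lipschitz solution.*

**Remark 10.** The normalization of $K$ places these systems at a threshold. If $h$ had mean greater than $2$, integrating (11) with $w'=Qw$ would give a contradiction, so every angle would be controllable. If $h$ had mean less than $2$, it would lie below a trigonometric polynomial of mean $2$. For $\theta\notin\pi\mathbb Q$, equation (10) is solvable with that polynomial in place of $h$, and the proof of Proposition 7 would exclude controllability.

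**Corollary 11.**

1) *If $h|_{\mathbb S}$ is not a trigonometric polynomial, then $\Sigma(K,\theta)$ is controllable for a residual set of $\theta$.*
2) *If $h|_{\mathbb S}$ is $C^3$, then for almost every $\theta$ the system is not controllable.*

**Proof.** 1) If (10) has a Lipschitz solution, there is $n\in\mathbb N$ such that $|q\,\hat h(q)|\le n|1-\mathrm e^{iq\theta}|$ for all $q\ne0$. For fixed $n$, these inequalities define a closed set of angles. It avoids $2\pi\mathbb Z/q$ for each of the infinitely many $q\neq0$ with $\hat h(q)\neq0$, so it is nowhere dense.

2) Apply Lemma 2 and item 1 of Lemma 3 with $\tau=2$, $\alpha=\theta/2\pi$ and $\xi(x)=h(\mathrm e^{2\pi ix})-2$. $\square$

**Example 12.** If $K$ is the disc $|c|\le2$, then $p=0$ solves (10), and no angle is controllable. Now let $K$ be a normalized noncircular ellipse centered at $0$. Then $h|_{\mathbb S}$ is analytic and $\pi$-periodic, and its square is a trigonometric polynomial of degree $2$. If $h|_{\mathbb S}$ were a trigonometric polynomial, it would have degree $1$, which contradicts $\pi$-periodicity. So the controllable angles form a residual set of measure zero.

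### 3.3 The arithmetic criterion and the steering time

Fix $\tau>1$, not an even integer. Let $\mu_q=\int_0^1\sin^\tau(\pi x)\cos(2\pi qx)\,dx$ and
$$h_\tau(\psi)=2+\tau^{-2}\big(|\sin\psi|^\tau-\mu_0\big).$$
This function is positive, has mean $2$, and has an absolutely continuous derivative. Since $\mu_0\le1$, almost everywhere
$$h_\tau+h_\tau''=2-\frac{\mu_0}{\tau^2}+\frac{1-\tau^2}{\tau^2}|\sin\psi|^\tau+\frac{\tau-1}{\tau}|\sin\psi|^{\tau-2}\ge1 .$$
Its positively homogeneous extension to $\mathbb C$ is therefore convex, and is the support function of
$$K_\tau=\{c\in\mathbb C:\ \langle c,\mathrm e^{i\psi}\rangle\le h_\tau(\psi)\ \text{ for all }\psi\}$$
(see [16]). For rational $\tau$, such as $\tau=3$, the set $K_\tau$ is semialgebraic.

**Theorem 13.** *Let $\tau>1$ not be an even integer. The system $\Sigma(K_\tau,\pi\alpha)$ is controllable if and only if $\alpha$ is rational or*
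$$\sum_{n\ge0}\frac{q_{n+1}}{q_n^\tau}=\infty .$$
*The set of such $\alpha$ is residual, has Hausdorff dimension $2/(1+\tau)$, and contains no irrational algebraic number.*

**Proof.** Integrating the derivative of $\sin^{\tau+1}\psi\,\cos((2q+1)\psi)$ over $[0,\pi]$ gives
$$(2q+2+\tau)\,\mu_{q+1}=(2q-\tau)\,\mu_q,\qquad q\ge0.$$
As $\mu_0>0$ and $\tau$ is not an even integer, no $\mu_q$ vanishes. Moreover $\mu_{q+1}/\mu_q=1-(1+\tau)/q+O(q^{-2})$, so $q^{1+\tau}|\mu_q|$ has a positive finite limit. Thus $\xi(x)=h_\tau(\pi x)-2$ satisfies both Fourier bounds of Lemma 3.

In the coordinate $Qw=\mathrm e^{i\pi x}$, equation (10) becomes (6) for a $2$-periodic unknown $p$. Since $\xi$ is $1$-periodic, any solution can be replaced by the $1$-periodic solution $\frac12(p(x)+p(x+1))$. The criterion now follows from Theorem 9 and Lemma 3. The last assertion follows from Corollary 11 and Lemma 2. $\square$

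**Corollary 14.** *The set of $\alpha$ for which $\Sigma(K_\tau,\pi\alpha)$ is controllable is neither a countable union nor a countable intersection of semianalytic subsets of $\mathbb R$.*

**Proof.** Semianalytic subsets of $\mathbb R$ are locally finite unions of points and intervals, and so are their complements. A countable union of such sets is countable or has interior points. Our set is residual and null, so both it and its complement are uncountable with empty interior. $\square$

The entries of $df_0$ are analytic in $\alpha$. Hence controllability in this family is not a countable conjunction, or a countable disjunction, of finite systems of analytic equations and inequalities in these entries.

We turn to the time needed to reach the points $g_n=(1,0,0,-n)$.

**Theorem 15.** *Let $\tau>1$ not be an even integer. For every function $\Phi:\mathbb N\to\mathbb N$ there is an irrational $\alpha$ such that $\Sigma(K_\tau,\pi\alpha)$ is controllable and $g_n\notin\mathcal R_{\Phi(n)}$ for all sufficiently large $n$.*

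**Proof.** We may assume that $\Phi$ is nondecreasing. Start from $\alpha_0=[0;1,1,\dots]$. We shall choose indices $l_1<l_2<\cdots$. The number $\alpha_j$ is obtained from $\alpha_{j-1}$ by replacing its partial quotient $a_{l_j+1}$ with $\lceil q_{l_j}^{\tau-1}\rceil$.

At a modified index $l$, the term $q_{l+1}/q_l^\tau$ lies in $[1,3]$. At every other index it is at most $2q_l^{1-\tau}$. By (5), there is a constant $\sigma_0$, depending only on $\tau$, such that
$$S_\tau(\alpha_j)\le\sigma_0+3j$$
however the indices are chosen. We can therefore fix in advance integers $N_0<N_1<\cdots$ with
$$N_j>23\big(1+C_0(\sigma_0+3j)\big)^2 .$$
By Lemma 3 and Proposition 7, for the parameter $\alpha_j$ no point $g_n$ with $n\ge N_j$ is reachable.

Suppose that $\alpha_j$ has been constructed, and let $k=\Phi(N_{j+1})$. The solution at time $k$ is continuous in the parameter and in the control, and $U^k$ is compact. Hence there is $\varepsilon_j>0$ such that, for every parameter within $\varepsilon_j$ of $\alpha_j$,
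$$g_n\notin\mathcal R_{\Phi(N_{j+1})}\qquad\text{for }N_j\le n\le N_{j+1}.\tag{12}$$
Choose $l_{j+1}$, larger than the preceding indices, so that every number in $(0,1)$ sharing its first $l_{j+1}$ partial quotients with $\alpha_j$ is within $\varepsilon_j$ of $\alpha_j$.

Let $\alpha$ be the number obtained by making all the modifications. It satisfies (12) for every $j$, so $g_n\notin\mathcal R_{\Phi(n)}$ for all $n\ge N_0$. Infinitely many terms of $S_\tau(\alpha)$ are at least $1$, so the system is controllable by Theorem 13. $\square$

## 4 Controllability in continuous time

The control enters Definition 5 nonlinearly. We now show that small divisors also occur for the control-affine linear systems of [7, 8]:
$$\dot g=\mathcal X(g)+Y_u(g),\qquad u(t)\in U\subset\mathfrak g.\tag{13}$$
Here $\mathcal X$ generates a one-parameter group of automorphisms $\phi_t$, $Y_u$ is the right-invariant vector field with value $u$ at $e$, and the controls are piecewise continuous. The solutions satisfy $\varphi(t,g,u)=\varphi(t,e,u)\phi_t(g)$. The time-one maps therefore form a discrete-time linear system with $f_0=\phi_1$, which we call the sampled system.

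Take $G=G_2$ and $\alpha\in[1,2]$. Put $J_\alpha(w_1,w_2)=(iw_1,i\alpha w_2)$ and $Q_t=\exp(tJ_\alpha)$. Let $\phi_t$ be conjugation by the one-parameter group
$$T_t(w,z)=\big(\mathrm e^{-t}Q_tw,\ \mathrm e^{-2t}(z+t|w|^2)\big).$$
Then $\phi_1$ is the automorphism (3) with $\lambda=\mathrm e^{-1}$ and $Q=Q_1$. The associated derivation has eigenvalues $0$, $-2$, $-1\pm i$ and $-1\pm i\alpha$.

To define the control range, let $\chi_{mn}(w)=w_1^m\bar w_2^{\,n}|w|^{1-m-n}$ and
$$\eta(w)=|w|\operatorname{Re}\frac{w_1\bar w_2}{(2|w|-w_1)(2|w|-\bar w_2)}=\sum_{m,n\ge1}2^{-m-n}\operatorname{Re}\chi_{mn}(w),$$
all extended by zero at the origin. The function $h=2|w|+\varepsilon\eta$ is positively homogeneous and smooth away from $0$. For small $\varepsilon>0$ it is positive on the unit sphere, and its Hessian is positive definite on the tangent spaces of that sphere. So $h$ is the support function of a compact convex neighborhood $K$ of $0$ in $\mathbb C^2$. For $w\ne0$ we have $\nabla h(w)\in K$ and $\langle\nabla h(w),w\rangle=h(w)$.

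Let $U_\varepsilon$ consist of the vectors $u=(1-\sigma,b,-c,\gamma)\in T_eG_2$ with
$$0\le\sigma\le2,\qquad|b|\le1,\qquad c\in K,\qquad1-2\sigma+|b|\le\gamma\le2 .$$
This is a compact convex semialgebraic neighborhood of $0$, independent of $\alpha$. Under $\operatorname{pr}$, system (13) projects to
$$\dot w=-\sigma w+J_\alpha w+b,\qquad\dot z=-2\sigma z+|w|^2-\langle c,w\rangle+\gamma.\tag{14}$$

**Lemma 16.** *The sampled system satisfies (C1)–(C3).*

**Proof.** For small $V\in\mathfrak g$, the curve $\exp(tV)$, $0\le t\le1$, solves (13) with a small continuous control, because $\mathcal X(e)=0$. This gives (C1).

Take $\sigma=0$, $b=0$, $\gamma=1$ and $c(t)=Q_tc_0$ with $c_0$ small. The time-one map of (14) is
$$(w,z)\mapsto(Qw,\ z+|w|^2-\langle c_0,w\rangle+1).$$
It also equals $\varphi(1,e,u)\circ T_1$. Hence $\varphi(1,e,u)=(\lambda^{-1},0,-\lambda^{-1}Qc_0,1)$, which gives (C2).

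Finally, take $\sigma=0$, $\gamma=2$ and $b(t)=Q_tb_0$ with $|b_0|\le1$. Starting from the origin we get $w(k)=kQ_kb_0$, which gives (C3). $\square$

**Theorem 17.** *For every $\delta>0$ there is $\varepsilon>0$ such that the systems (13) on $G_2$ with control range $U_\varepsilon$ have the following properties.*

1) *For all $\alpha\in[1,2]$, the reachable and controllable sets from $e$ are open.*
2) *The system is controllable for all $\alpha$ in an open dense subset of $[1,2]$.*
3) *The system is not controllable for any $\alpha$ in a certain compact subset of $[1,2]$ of measure greater than $1-\delta$.*

**Proof.** 1) By Lemma 16 and Proposition 4, the controllable set is $G_2$. If $g$ is reached at time $t$, then its neighborhood $g\,\phi_t(\mathcal R_1)$ is reached at time $t+1$.

2) Let $\alpha_0=m/n\in[1,2]$ be in lowest terms, and consider the periodic curve $w(t)=(\mathrm e^{it},\mathrm e^{i\alpha_0t})/\sqrt2$ on the unit sphere. The mean of $\eta$ along it is
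$$\bar\eta=\sum_{j\ge1}2^{-3j(m+n)/2}>0 .$$
Suppose that $|\alpha-\alpha_0|<\min\{1,\varepsilon\bar\eta\}$. The control
$$\sigma=0,\qquad b=(J_{\alpha_0}-J_\alpha)w(t),\qquad c=\nabla h(w(t)),\qquad\gamma=1+|b|$$
is admissible, and $w(t)$ solves the first equation of (14). The second equation becomes $\dot z=|b|-\varepsilon\eta(w(t))$, which has negative mean because $|b|\le|\alpha-\alpha_0|$.

Start at a point of $\mathcal O$ over $w(0)$, which exists by (C3). At integer times we obtain points of $\mathcal O$ with $|w|=1$ and $z\to-\infty$. By Proposition 4 the sampled system is controllable, and hence so is (13). This covers a neighborhood of each rational $\alpha_0$.

3) Let $\kappa=\delta/4$ and
$$\Delta=\{\alpha\in[1,2]:\ \|n\alpha\|\ge\kappa n^{-2}\ \text{ for all }n\ge1\}.$$
This set is compact, and its complement in $[1,2]$ has measure at most $\sum2\kappa n^{-2}<\delta$. For $\alpha\in\Delta$ put
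$$P=\varepsilon\sum_{m,n\ge1}2^{-m-n}\,\frac{\operatorname{Im}\chi_{mn}}{m-n\alpha}.$$
The differential of $\chi_{mn}$ has norm at most $2(m+n)$. Choose $\varepsilon$ so small that also
$$\varepsilon\kappa^{-1}\sum_{m,n\ge1}2^{1-m-n}(m+n)n^2\le1 .$$
Then $P$ is positively homogeneous, $1$-Lipschitz, and $C^1$ away from $0$. Since $d\chi_{mn}(w)J_\alpha w=i(m-n\alpha)\chi_{mn}(w)$, we have $dP(w)J_\alpha w=\varepsilon\eta(w)$.

Along any solution of (14), for almost every $t$,
$$\frac{d}{dt}P(w)\ge-\sigma P(w)+\varepsilon\eta(w)-|b| .$$
Where $w\ne0$, this follows from the chain rule and Euler's identity. Where $w=0$, it follows from $\dot w=b$ and the Lipschitz bound.

Let $W=z+P(w)$. Using $\langle c,w\rangle\le2|w|+\varepsilon\eta(w)$ and $\gamma\ge1-2\sigma+|b|$, we find
$$\dot W\ge-2\sigma W+\sigma P(w)+(|w|-1)^2-2\sigma .$$
Moreover,
$$\sigma P(w)+(|w|-1)^2\ge(|w|-1)^2-\sigma|w|\ge-\sigma-\tfrac14\sigma^2\ge-\tfrac32\sigma .$$
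Thus $\dot W\ge-2\sigma(W+2)$, and $W>-2$ along every solution starting at the origin. In particular $(1,0,0,-2)$ is not reachable from $e$. $\square$

**Remark 18.** We do not know whether the dimensions six and ten are the smallest in which these phenomena occur.

## References

[1] K. Ammari, M. Sini, *Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors*, arXiv:2611.33568.

[2] V. Ayala, T. M. Cavalheiro, J. A. N. Cossich, A. J. Santana, *Controllability of discrete-time linear systems on solvable Lie groups*, arXiv:2302.00145.

[3] V. Ayala, A. Da Silva, *On the characterization of the controllability property for linear control systems on nonnilpotent, solvable three-dimensional Lie groups*, arXiv:1804.09563.

[4] T. Cavalheiro, A. Santana, J. Cossich, *Controllability of discrete-time linear systems on Lie groups with finite semisimple center*, arXiv:2308.02991.

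[5] F. Colonius, J. A. N. Cossich, A. J. Santana, *Controllability properties and invariance pressure for linear discrete-time systems*, arXiv:1909.04382.

[6] F. Colonius, J. A. N. Cossich, A. J. Santana, *Outer invariance entropy for discrete-time linear systems on Lie groups*, ESAIM Control Optim. Calc. Var. 27 (2021).

[7] A. Da Silva, *Controllability of linear systems on solvable Lie groups*, SIAM J. Control Optim. 54 (2016); arXiv:1411.5979.

[8] A. Da Silva, *Open reachable sets and control sets for linear control systems on Lie groups*, arXiv:2612.26591.

[9] K. Falconer, *Fractal Geometry: Mathematical Foundations and Applications*, Wiley, 1990, Section 10.3.

[10] O. Jenkinson, *Ergodic optimization in dynamical systems*, Ergodic Theory Dynam. Systems 39 (2019).

[11] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

[12] A. H. Kruse, *Estimates of $\sum_{k=1}^Nk^{-s}\langle kx\rangle^{-t}$*, Acta Arith. 12 (1967).

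[13] I. D. Morris, *Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth*, arXiv:2111.10225.

[14] T. Rivoal, *On the convergence of Diophantine Dirichlet series*, Proc. Edinburgh Math. Soc. 55 (2012).

[15] K. F. Roth, *Rational approximations to algebraic numbers*, Mathematika 2 (1955).

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[17] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, 1959.
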